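\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.3in, 9in}]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lema}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\EOT}{EOT}
\DeclareMathOperator{\osc}{osc}

\title{Empirical Entropic Optimal Transport in the Plane under Vanishing Regularization: Two Phase Transitions for Colocalization Curves}
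\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The colocalization curve of two point clouds is the distribution function of the distance travelled under their entropic optimal transport (EOT) plan. Its limit theory concerns a fixed regularization parameter $\lambda$, whereas in microscopy it is computed in the plane, with the Euclidean cost and very small $\lambda$. We determine its behaviour along every sequence $\lambda_n\to0$ in the basic null model, two independent uniform samples of size $n$ on a planar domain. The governing parameter is $\kappa_n=\log n/(2\pi n\lambda_n^2)$. The empirical curve is consistent if and only if $\kappa_n\to0$. If $\kappa_n$ has a positive finite limit, the rescaled curve converges to a different law, which we describe through a parabolic Monge--Amp\`ere equation. If $\kappa_n\to\infty$, the law is log-normal and typical distances are inflated by the factor $\kappa_n^{10/21+o(1)}$. This continues until a second transition at $\lambda_n\approx n^{-1/2}(\log n)^{-5/4}$, below which regularization no longer affects the curve. We also find the limit inside this second window. The proof follows the gradient of the empirical potential across spatial scales and identifies it with a diffusion in the unit disc.
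\end{abstract}

\noindent\textbf{\textit{Keywords}} Colocalization analysis; entropic optimal transport; limit laws; Monge--Amp\`ere equation; phase transition; random matching.

\noindent\textbf{\textit{MSC 2020 subject classification}} Primary: 60F05, 62G20. Secondary: 49Q22, 60D05.

\section{Introduction}

\subsubsection*{From entropic optimal transport to colocalization curves}
Optimal transport compares two spatial distributions by moving one onto the other, and the distances travelled show on which scales they are close. Klatt, Tameling and Munk \cite{KTM} and Tameling et al.\ \cite{Tam} made this into a method for quantifying the proximity of proteins in super-resolution images. In computations the problem is usually regularized by an entropy term \cite{Cut}.

For compactly supported probability measures $\mu,\nu$ on $\R^2$ and $\lambda>0$, let $\pi^\lambda_{\mu,\nu}$ be the unique minimizer in
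\begin{equation}\label{eq:EOT}
\EOT^\lambda(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\Big(\int|x-y|\,d\gamma(x,y)+\lambda\KL(\gamma\,|\,\mu\otimes\nu)\Big).
\end{equation}
Here $\Pi(\mu,\nu)$ is the set of couplings and $\KL$ is relative entropy. For $\lambda=0$ we take any optimal plan. The \emph{colocalization curve} is
\[
\varphi^\lambda(\mu,\nu)(t)=\pi^\lambda_{\mu,\nu}\big(\{(x,y):|x-y|\le t\}\big),\qquad t\ge0 .
\]
It is estimated by $\varphi_n^\lambda=\varphi^\lambda(\mu_n,\nu_n)$, where $\mu_n,\nu_n$ are the empirical measures of independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$.

\subsubsection*{The role of the regularization parameter}
Arenas-Velilla, Munk and Rodr\'iguez \cite{AMR} give a Gaussian process limit and bootstrap confidence bands for $\varphi_n^\lambda$ when $\lambda$ is fixed. Their image analysis takes place far from that setting. It uses a few thousand subsampled points and values of $\lambda$ down to $10^{-4}$, with the aim of approximating the unregularized curve. This raises three questions. How large must $\lambda$ be for the empirical curve to estimate the population curve? How small must it be for regularization to have no effect? And what does the curve show in between?

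\subsection{Main contributions}
We answer these questions under complete spatial randomness, where both samples are uniform on the same domain. In this model the population curve is close to the $\mathrm{Gamma}(2)$ distribution function at scale $\lambda$, and any departure from it is produced by sampling. Theorem~\ref{th:main} gives the limit of the whole empirical curve in every regime. For $\lambda=n^{-1/2}(\log n)^{a}$ it reads as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
exponent $a$ & $\sqrt n\,\times$ typical distance & shape of the curve\\
\hline
$a>1/2$ & $(\log n)^a$ & $\mathrm{Gamma}(2)$\\
$a=1/2$ & $(\log n)^{1/2}$ & Definition~\ref{def:Psi}\\
$-5/4<a<1/2$ & $(\log n)^{(10+a)/21+o(1)}$ & log-normal\\
$a=-5/4$ & $(\log n)^{5/12+o(1)}$ & two log-normal pieces\\
$a<-5/4$ & $(\log n)^{5/12+o(1)}$ & log-normal, as for $\lambda=0$\\
\hline
\end{tabular}
\end{center}
Neither transition occurs at the distance $n^{-1/2}$ between neighbouring points. Between the two, the curve is close neither to its population counterpart nor to the unregularized empirical curve.

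\subsection{Theory}
We use two assumptions throughout.
\begin{description}
\item[(Unf)] $\mu=\nu$ is the uniform law on a bounded Lipschitz domain $\Omega\subset\R^2$ of area one.
\item[(Reg)] $\lambda=\lambda_n\ge0$ is deterministic and tends to zero.
\end{description}
Write $S=\log\log n$. The two transitions are parametrized by
\begin{equation}\label{eq:param}
\kappa_n=\frac{\log n}{2\pi n\lambda^2},\qquad \rho_n=\frac{\log\kappa_n-\frac72S}{\sqrt{6S}},
\end{equation}
with $\kappa_n=\rho_n=\infty$ if $\lambda=0$. Let $\D$ be the open unit disc. For $\xi\in\D$ set
\[
\delta(\xi)=1-|\xi|,\qquad \Phi(\xi)=\tfrac32\log(1-|\xi|^2),\qquad \gamma_\xi(dz)=\frac1{2\pi}e^{\Phi(\xi)-|z|+\xi\cdot z}\,dz .
\]
Each $\gamma_\xi$ is a probability measure on $\R^2$. It is the law of $(x-y)/\lambda$ under an entropic plan whose potential is affine with slope $\xi$.

The population potential has slope close to zero. Sampling noise changes the local slope of the empirical potential by a small amount on each of about $\log n$ spatial scales. We show that these changes add up to a diffusion in $\D$. Its terminal value determines the curve when $\kappa_n$ is bounded. Its rate of approach to the unit circle determines the curve when $\kappa_n\to\infty$.

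\subsection{Related work}
The optimal matching cost of two uniform planar samples has order $\sqrt{\log n/n}$ \cite{AKT,Tal}. For the quadratic cost, the linearization proposed in \cite{CLPS} led to the exact constant \cite{AST} and to an approximation of the optimal map \cite{AGT}.

The closest work is that of Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT}. They find the constant in the expected unregularized cost on the torus, for every exponent $q\ge1$. They introduce a martingale control problem indexed by scale, solve it by the flow $\partial_tu=\frac12\sqrt{\det\nabla^2u}$, and use truncation of gradients for $q=1$. These ideas are central here too: equation \eqref{eq:MA} below is the Legendre transform of their flow. Their theorem concerns the leading order of the optimal value. To reach the plan, we need a comparison that holds locally, with an error that is small relative to the local energy. That energy can be smaller than the mean cost by a power of $\log n$. We prove this comparison directly for the samples and do not use their results.

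For vanishing regularization, Nutz and Zhong \cite{NZ} identify the limit of the population plan for the Euclidean cost and non-overlapping marginals. Mordant \cite{Mor} obtains limit distributions for the quadratic cost with decreasing regularization. Leung, Okada and Wong \cite{LOW} find minimax rates in $(n,\lambda)$ up to logarithmic factors; for the Euclidean cost they require dimension greater than two. Stability bounds of the kind proved by Eckstein and Nutz \cite{EN} are another route to consistency for large $\lambda$. We know of no earlier limit theorem for the regularized planar plan when $\kappa_n$ does not tend to zero.

\subsection{Outline of the paper}
Section~\ref{sec:limit} defines the limit curves and states the main theorem. Section~\ref{sec:stat} draws the statistical consequences. The remaining proofs are in the Supplementary material (Section~\ref{sec:supp}).

\section{Limit of the empirical EOT colocalization curve}\label{sec:limit}

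\subsection{The limit curves}
The following equation for a function concave in $\xi$ governs all regimes:
\begin{equation}\label{eq:MA}
\partial_tU\,\sqrt{\det\nabla^2U}=\tfrac12 .
\end{equation}

\begin{Lema}\label{lem:U}
Equation \eqref{eq:MA} has a unique smooth solution on $[0,\infty)\times\D$ such that
\[
U(0,\cdot)=\Phi,\qquad \nabla^2U\le-3I,\qquad 0<\partial_tU\le\tfrac16(1-|\xi|^2).
\]
It is radial. Put $\mathsf A=\partial_tU\,(-\nabla^2U)^{-1}$ and let $\mathsf B$ be a planar Brownian motion. For every $\kappa\ge0$, the solution of
\begin{equation}\label{eq:SDE}
d\Xi_s=\mathsf A(\kappa-s,\Xi_s)^{1/2}\,d\mathsf B_s,\qquad \Xi_0=0,\quad 0\le s\le\kappa,
\end{equation}
stays in $\D$ almost surely.
\end{Lema}

\begin{Def}\label{def:Psi}
With $\Xi$ as in \eqref{eq:SDE} and $I_0$ the modified Bessel function, let
\[
\Psi_\kappa(t)=\E\,\gamma_{\Xi_\kappa}(|z|\le t)=\E\Big[(1-|\Xi_\kappa|^2)^{3/2}\int_0^t re^{-r}I_0(|\Xi_\kappa|r)\,dr\Big].
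\]
\end{Def}
Each $\Psi_\kappa$ is a continuous distribution function, and $\Psi_0(t)=1-(1+t)e^{-t}$. Since $I_0$ is increasing, $|z|$ is stochastically strictly larger under $\gamma_\xi$, $\xi\ne0$, than under $\gamma_0$. Hence
\begin{equation}\label{eq:strict}
\Psi_\kappa(t)<\Psi_0(t)\qquad\text{for all }\kappa,t>0 .
\end{equation}

\subsection{Asymptotic result for colocalization curves}

\begin{Th}[Limit of the curve under vanishing regularization]\label{th:main}
Assume \textup{(Unf)} and \textup{(Reg)}, and let $G$ be standard normal. The following limits hold in probability, uniformly in $t\ge0$ and $z\in\R$.
\begin{enumerate}
\item[(i)] If $\kappa_n\to\kappa\in[0,\infty)$, then
\[
\varphi_n^\lambda(\lambda t)\longrightarrow\Psi_\kappa(t)\qquad\text{and}\qquad \lambda^{-1}\EOT^\lambda(\mu_n,\nu_n)+\log(2\pi\lambda^2)\longrightarrow U(\kappa,0).
\]
\item[(ii)] If $\kappa_n\to\infty$ and $\rho_n\to-\infty$, then
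\[
\varphi_n^\lambda\Big(\lambda\,\kappa_n^{10/21}\exp\Big(z\sqrt{\tfrac{64}{1029}\log\kappa_n}\Big)\Big)\longrightarrow\mathbf P(G\le z).
\]
\item[(iii)] If $\rho_n\to\rho\in(-\infty,\infty]$, then
\[
\varphi_n^\lambda\Big(\frac{(\log n)^{5/12}}{\sqrt n}\exp\big(z\sqrt{S/6}\big)\Big)\longrightarrow\mathbf P\Big(G+\tfrac17(G-\rho)_+\le z\Big).
\]
\end{enumerate}
The population curve satisfies $\varphi^\lambda(\mu,\mu)(\lambda t)\to\Psi_0(t)$, uniformly in $t$, as $\lambda\searrow0$.
\end{Th}
Every sequence satisfying (Reg) has a subsequence covered by one of the three cases, so the list is complete.

\section{Statistical applications}\label{sec:stat}

\begin{Cor}[The two thresholds]\label{cor}
Assume \textup{(Unf)}, \textup{(Reg)} and $\lambda_n>0$.
\begin{enumerate}
\item $\|\varphi_n^\lambda-\varphi^\lambda(\mu,\mu)\|_\infty\to0$ in probability if and only if $\kappa_n\to0$. If $\liminf\kappa_n>0$, every band $\varphi_n^\lambda\pm q_n$ with $q_n\to0$ in probability covers $\varphi^\lambda(\mu,\mu)$ with probability tending to zero.
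\item $\|\varphi_n^\lambda-\varphi_n^0\|_\infty\to0$ in probability if and only if $\rho_n\to\infty$.
\end{enumerate}
\end{Cor}
\begin{proof}
Pass to a subsequence covered by Theorem~\ref{th:main}. The first distance tends to $\|\Psi_\kappa-\Psi_0\|_\infty$ in case (i) and to one in the other cases. Now use \eqref{eq:strict}. The curve $\varphi_n^0$ is described by case (iii) with $\rho=\infty$. In cases (i) and (ii), the logarithms of the typical distances for $\varphi^\lambda_n$ and $\varphi_n^0$ differ by much more than $\sqrt S$, so the second distance tends to one. In case (iii) the two limits agree exactly when $\rho=\infty$.
\end{proof}

Thus, already for two constant images, a subsample recovers the regularized curve only if its size is much larger than $\lambda^{-2}\log(1/\lambda)$. Moreover, no sequence $\lambda_n\to0$ both gives a consistent estimator and reproduces the unregularized empirical curve. For orientation, $n=2000$ and $\lambda=0.1,\,0.01,\,0.001$ on a domain of unit area give $\kappa_n\approx0.06,\,6,\,600$. These numbers only locate the regimes. We prove no rates, the convergence is on a logarithmic scale, and the theorem makes no claim about $\mu\ne\nu$.

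\clearpage
\section{Supplementary material}\label{sec:supp}

Dilate all lengths by $L=\sqrt n$. The points $X_i,Y_j$ are now uniform on $\Omega_n=L\Omega$, the regularization is $\Lambda=L\lambda$, and $\pi_n$ is the empirical plan. Put
\[
\sX=\sum_i\delta_{X_i},\quad \sY=\sum_j\delta_{Y_j},\quad W=\sX-\sY,\quad N(g)=\frac1n\int g\,dW,\quad \av g=\frac1n\int_{\R^2}g\,dx .
\]
A bar denotes the average over $i=1,\dots,n$. We always take $n$ large. The letters $c,C$ denote positive constants, $P$ a quantity at most $(\log n)^C$, and $\eps$ a quantity at most $e^{-cS^2}$. All may change from line to line. In particular, $P\eps$ is again of the form $\eps$.

For a function $g$ let $s_g(x,y)=|x-y|-g(x)+g(y)$, which is nonnegative if $\Lip g\le1$. For $\Lambda>0$ let
\[
\sZ_g(x)=\sum_je^{-s_g(x,Y_j)/\Lambda},\qquad \mathcal D(g)=N(g)-\Lambda\,\overline{\log\big(\sZ_g(X_i)/(2\pi\Lambda^2)\big)} .
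\]
By entropic duality \cite{Nutz}, $\pi_n$ gives mass $n^{-2}e^{(F_1(X_i)+F_2(Y_j)-|X_i-Y_j|)/\Lambda}$ to $(X_i,Y_j)$, where on all of $\R^2$
\[
e^{-F_1(x)/\Lambda}=\frac1n\sum_je^{(F_2(Y_j)-|x-Y_j|)/\Lambda},\qquad e^{-F_2(y)/\Lambda}=\frac1n\sum_ie^{(F_1(X_i)-|X_i-y|)/\Lambda}.
\]
So $f^\circ=-F_2$ is $1$-Lipschitz. It maximizes $\mathcal D$, and $\lambda^{-1}\EOT^\lambda(\mu_n,\nu_n)+\log(2\pi\lambda^2)=\mathcal D(f^\circ)/\Lambda$. Moreover,
\begin{equation}\label{eq:gibbs}
\pi_n(Y_j\,|\,X_i)=\frac{e^{-s_{f^\circ}(X_i,Y_j)/\Lambda}}{\sZ_{f^\circ}(X_i)},\qquad 1\le\sZ_{f^\circ}(X_i)\le n .
\end{equation}
For the lower bound, note that $\sZ_{f^\circ}=ne^{-(F_1+F_2)/\Lambda}$ and keep only the $i$th term in the formula for $F_2(X_i)$. If $\Lambda=0$, let $f^\circ$ be a $1$-Lipschitz Kantorovich potential, so that $s_{f^\circ}=0$ on the support of $\pi_n$.

\subsubsection*{Mathematical approach}
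A solution $V(\tau,\xi)$ of \eqref{eq:MA} measures what a potential of local slope $\xi$ can gain from the noise on scales below $e^{\pi\tau}$. Lemma~\ref{lem:upper} shows that no function gains more, and that a function loses unless its slope increments are close to explicit vectors $\zeta_k$. Lemma~\ref{lem:lower} constructs functions that gain this much. Optimality then forces the slope increments of $f^\circ$ to be close to the $\zeta_k$, whose conditional covariances are known.

\subsection{Two solutions of the Monge--Amp\`ere equation}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
The function $u_0(q)=\max_\xi(q\cdot\xi+\Phi(\xi))$ is smooth, Lipschitz and coercive, with $0<\nabla^2u_0\le I/3$. For $m>1$ let
\[
F_m(H)=\tfrac14\min\{\operatorname{tr}(aH):\ \det a=1,\ m^{-1}I\le a\le mI\}.
\]
This operator is concave, uniformly elliptic and positively homogeneous, and $F_m(H)\ge\frac12\sqrt{\det H}$ for $H>0$. We use the standard theory of concave uniformly parabolic equations: existence, comparison, and the local Evans--Krylov and Schauder estimates, which hold up to $t=0$ for smooth data \cite{Kry,Lie}. It gives a radial classical solution of $\partial_tu=F_m(\nabla^2u)$ with $u(0,\cdot)=u_0$ and $0\le\partial_tu\le\frac16$.

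By concavity, $\frac12(u(t,q+z)+u(t,q-z))-|z|^2/6$ is a subsolution. Hence $\nabla^2u\le I/3$. Given $R$, choose $c_R>0$ with $c_R(R-u_0)\le\frac14\sqrt{\det\nabla^2u_0}$ on $\R^2$. Then $(1-c_Rs)u_0+c_RsR$ is a subsolution for times $s\le1/(2c_R)$, so it lies below $u(s,\cdot)$. Homogeneity and comparison give $u(t+s,\cdot)\ge(1-c_Rs)u(t,\cdot)+c_RsR$, that is,
\[
\partial_tu\ge c_R(R-u).
\]
On each compact set we therefore have $F_m(\nabla^2u)\ge c_0$ for some $c_0\in(0,\frac16]$ independent of $m$. Test the minimum with the matrix $a$ that has eigenvalue $6c_0$ in the top eigendirection of $\nabla^2u$. For large $m$ this gives $\nabla^2u\ge12c_0^2I$, and so $F_m(\nabla^2u)=\frac12\sqrt{\det\nabla^2u}$ on that set.

The local estimates now give, as $m\to\infty$ along a subsequence, a smooth locally uniformly convex solution of $\partial_tu=\frac12\sqrt{\det\nabla^2u}$. Put $U(t,\xi)=\inf_q(u(t,q)-q\cdot\xi)$. Then $\Phi\le U\le\Phi+t/6$. So $U$ is a smooth solution of \eqref{eq:MA} on $[0,\infty)\times\D$, with $\nabla^2U\le-3I$ and $0<\partial_tU\le\frac16$.

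Start \eqref{eq:SDE} at any $\xi\in\D$. By It\^o's formula, $U(\kappa-s,\Xi_s)$ has the bounded drift $-2\partial_tU$. Since $U$ is bounded above and tends to $-\infty$ at $\partial\D$, optional stopping shows that $\Xi$ stays in $\D$. Differentiating \eqref{eq:MA} in $t$ shows that $\partial_tU(\kappa-s,\Xi_s)$ is a bounded martingale. Also
\[
\partial_tU(0,\xi)=\frac{(1-|\xi|^2)^{3/2}}{6(1+|\xi|^2)^{1/2}}\le\frac{1-|\xi|^2}6,
\]
so Jensen's inequality gives $\partial_tU(\kappa,\xi)\le(1-|\xi|^2)/6$. Finally, the difference of two solutions as in the lemma solves a linear parabolic equation and vanishes on the parabolic boundary. The maximum principle gives uniqueness.
\end{proof}

The second solution is $\sqrt t\,v(\xi)$, with $v$ as follows. Given $\xi$, let $e=\xi/|\xi|$ (any unit vector if $\xi=0$), and let $z_\parallel,z_\perp$ be the components of $z$ along and across $e$.

\begin{Lema}\label{lem:v}
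There is a smooth, radial, strictly concave $v:\D\to(0,\infty)$ such that $\sa=-v\nabla^2v$ has determinant one. With $\delta=\delta(\xi)$,
\begin{gather*}
v\asymp\delta^{3/4},\qquad z\cdot\sa z\asymp\delta^{-1/2}z_\parallel^2+\delta^{1/2}z_\perp^2,\qquad |\nabla^3v[z,z,z]|\le Cv^{-2}(z\cdot\sa z)^{3/2},\\
\chi:=\nabla v\cdot\sa^{-1}\nabla v=3+O(v).
\end{gather*}
If $\Xi\in\overline\D$ is random with mean $\xi$, then $\E\,|\sa(\xi)^{1/2}(\Xi-\xi)|\le Cv(\xi)$.
\end{Lema}
\begin{proof}
The radial equation is $v'v''=r/v^2$. In the variable $y=r^2$ it reads $dv/dy=-\frac12(\int_0^1v(\theta y)^{-2}d\theta)^{1/2}$. By contraction it has an analytic solution near $0$ with $v(0)=1$. This solution continues while $v>0$ and is concave and decreasing in $r$, so it vanishes at a finite radius $R$. Replacing $v$ by $v(R\,\cdot)/R$, we may take $R=1$.

The equation gives
\[
\tfrac13|v'|^3=\int_0^r\varrho\,d\big(1/v(\varrho)\big)=\frac rv-\int_0^r\frac{d\varrho}{v(\varrho)} .
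\]
The first equality shows that $|v'|^3v\to3$ as $r\to1$, whence $v\asymp\delta^{3/4}$. The second then gives $\chi=|v'|^3v/r=3+O(v)$. The eigenvalues of $-\nabla^2v$ are $|v''|\asymp\delta^{-5/4}$ and $|v'|/r\asymp\delta^{-1/4}$. Differentiating the equation gives $|v'''|\le C\delta^{-9/4}$. Thus $v=F(1-|\xi|^2)$ with $|F^{(i)}(y)|\le Cy^{3/4-i}$ for $i\le3$, and the chain rule bounds $\nabla^3v$.

For the last claim, $1-\Xi_\parallel$ is nonnegative with mean $\delta$. Hence $\E\,\big|\Xi_\parallel-|\xi|\big|\le2\delta$ and $\E\,\Xi_\perp^2\le2\delta$.
\end{proof}

\subsection{Scales and estimates on the samples}
Set
\[
h=S^{-20},\quad B=e^{S^2},\quad r_0=L/B^2,\quad \tau_k=\pi^{-1}e^{-kh}\log r_0,\quad r_k=e^{\pi\tau_k}.
\]
Let $K$ and $K_1$ be the last indices with $\tau_k\ge\exp(S^{1/4})$ and $\tau_k\ge\exp(S^{1/3})$, respectively. Then $\tau_0\sim\log n/(2\pi)$, $Kh\le S$, $K_1h=S-O(S^{1/3})$, and $r_k/r_{k+1}\ge B^{10}$ for $k\le K$.

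We treat two settings together.
\begin{description}
\item[(Sim)] $V(\tau,\xi)=\sqrt\tau\,v(\xi)$ and $\delta_*=(\log n)^{-10}$.
\item[(Ent)] $\kappa_n\to\kappa\in(0,\infty)$, $V(\tau,\xi)=\Lambda U(\tau/\Lambda^2,\xi)$, and $\delta_*\in(0,\frac14)$ is fixed. Constants may depend on $\delta_*$.
\end{description}
In both, $V$ solves \eqref{eq:MA}. Write $V_k=V(\tau_k,\cdot)$. At a point $\xi$, for $k<K$, define
\[
H_k=-\nabla^2V_{k+1},\qquad a_k=\frac{H_k}{\sqrt{\det H_k}},\qquad \sigma_k=\frac{\tau_{k+1}}{\sqrt{\det H_k}},\qquad \|z\|^2=\frac{z\cdot H_kz}{\sigma_k}.
\]
If $\delta(\xi)\ge\delta_*/4$ and $\|z\|\le c$, then $\delta(\xi+z)\ge\delta(\xi)/2$ and
\begin{equation}\label{eq:taylor}
\begin{aligned}
\beta(z):=\frac{V_{k+1}(\xi)+\nabla V_{k+1}(\xi)\cdot z-V_{k+1}(\xi+z)}{\sigma_k}&=\tfrac12\|z\|^2+O(\|z\|^3),\\
V_k(\xi)-V_{k+1}(\xi)&=\tfrac12h\sigma_k(1+O(h)).
\end{aligned}
\end{equation}
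In (Sim) this follows from Lemma~\ref{lem:v}, since $a_k=\sa$, $\sigma_k=V_{k+1}$ and $\|z\|^2\asymp z_\parallel^2/\delta^2+z_\perp^2/\delta$. In (Ent) it follows from smoothness of $U$ on compact sets, together with $H_k\ge3\Lambda I$ and $\sigma_k\le C\Lambda$. The function $\beta$ is convex and nonnegative on $\D-\xi$.

Let $\hat\xi$ be a point of the lattice $(\log n)^{-100}\mathbb Z^2$ nearest to $\xi$. Let $\mathcal A$ be the set of lattice points $\alpha$ with $\delta(\alpha)\ge\delta_*/2$; it has at most $P$ elements. Within two lattice spacings of $\alpha\in\mathcal A$, the quantities $\delta,v,\sigma_k$ and the forms $H_k,a_k,\sa$ vary by factors $1+O(1/\log n)$. We absorb these factors without comment.

\subsubsection*{Bands and their fluxes}
Fix a smooth radial probability density $\eta$ supported in $\D$, and let $\eta_r$ be its dilation by $r$. Put
\[
p_k=\eta_{r_k}*\dots*\eta_{r_K},\qquad q_k^\pm=\eta_{r_kB^{\pm1}},
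\]
and let $q^\alpha$ be the image of $\eta_S$ under $\sa(\alpha)^{1/2}$. A \emph{band} is one of the following kernels $\vartheta$, with its matrix $a$ and scales $r<R$. Here $\alpha$ ranges over $\mathcal A$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
&$\vartheta$&$a$&$r$&$R$\\
\hline
long, $0\le k<K$&$\vartheta_k:=q^+_{k+1}-q^-_k$, or $\vartheta_k*\vartheta_k$&$a_k(\alpha)$&$Br_{k+1}$&$r_k/B$\\
short, $1\le k<K$&$q_k^--q_k^+$, or $q_k^--p_k$&$\sa(\alpha)$&$r_k/B$&$Br_k$\\
last&$q^\alpha-q_K^+$&$\sa(\alpha)$&$1$&$Br_K$\\
\hline
\end{tabular}
\end{center}
There are at most $P$ bands. Each has $|a|\le P$, $R\le r_0$ and $\Sigma^2:=\log(R/r)\ge S^2$. Let $G_a(x)=-(4\pi)^{-1}\log(x\cdot a^{-1}x)$ be the fundamental solution of $-\operatorname{div}a\nabla$. Define
\[
\Gamma=a\nabla G_a*\vartheta,\qquad J=\Gamma*W .
\]
Then $-\operatorname{div}\Gamma=\vartheta$, and $a^{-1}J$ is a gradient. Since $\vartheta$ is even with integral zero, a second-order Taylor expansion for $|x|\ge CR$, and smoothness of the mollifiers otherwise, give
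\begin{equation}\label{eq:kernel}
|\nabla^i\Gamma(x)|\le P(|x|+r)^{-1-i}(1+|x|/R)^{-2},\qquad i=0,1,2 .
\end{equation}
Let $\Omega^+$ be the $(L/B)$-neighbourhood of $\Omega_n$. An \emph{$R$-weight} is a function $w:\R^2\to[0,1]$ supported in $\Omega^+$ with $\Lip w\le C/(R\sqrt B)$.

\begin{Lema}\label{lem:sample}
Fix a deterministic family of at most $P$ Borel sets $\mathcal B\subset\{|z|\le P\}$. With probability as close to one as desired, the constants depending on this probability, all of the following hold.
\begin{enumerate}
\item[(a)] If $\Lip g\le1$, then $N(g)\le C\sqrt{\log n}$ and $N(g*q_0^-)\le CS$. Also $\sum_{i,j}e^{-|X_i-Y_j|/\sqrt{\log n}}\le Cn\log n$.
\item[(b)] For every band, every $R$-weight $w$ and every $g$ with $\Lip g\le1$,
\begin{gather*}
N\big(w\,(\vartheta*g)\big)=\av{w\nabla g\cdot J}+O(\eps),\qquad \av{wJ}=O(\eps),\qquad \av{|\nabla J|}\le P/r,\\
\av{(1+|J|^2)\,\one\{|a^{-1/2}J|>S\Sigma\}}\le\eps .
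\end{gather*}
\item[(c)] For every long band there is a number $m=\frac12h\tau_{k+1}(1+O(h))$ such that $\av{wJ\otimes J}=m\,a\av w+O(\eps)$ for all $R$-weights $w$.
\item[(d)] For every $(r_K/B)$-weight $w$, both $\overline{w(X_i)}$ and $\overline{w(Y_i)}$ equal $\av w+O(\eps)$, and
\[
\overline{w(X_i)\,\sY(X_i-\mathcal B)}\le|\mathcal B|\av w+\eps .
\]
If $|\mathcal B|\ge S^2$, then $\av{((\sX+\sY)(\cdot-\mathcal B)-4|\mathcal B|)_+}\le\eps$, and $\sY(X_i-\mathcal B)\ge|\mathcal B|/2$ for all but $\eps n$ indices $i$.
\end{enumerate}
\end{Lema}
The bounds are uniform in $w$ and $g$, which may therefore depend on the samples.
\begin{proof}
Write $\mathbf E$ for expectation over the samples. By Markov's inequality, $P$ bounds of size $\eps$ in expectation hold simultaneously with probability tending to one.

(a) The first bound is the Ajtai--Koml\'os--Tusn\'ady estimate. We use it in the form that the expected $1$-Wasserstein distance between a compactly supported planar law and its empirical measure is $O(\sqrt{\log n/n})$ \cite{AKT,Tal}. For the second, $\mathbf E|\widehat W(\omega)|^2\le Cn\min(1,L^2|\omega|^2)$ gives $\mathbf E\|q_0^-*W\|^2_{\dot H^{-1}}\le CnS^2$. After subtracting a constant and cutting off outside a disc of radius $CL$, we have $\|\nabla g\|_2\le CL$, and Cauchy--Schwarz applies. The third bound holds in expectation.

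(b) Integration by parts gives $N(w(\vartheta*g))=\av{\nabla g\cdot\Gamma*(wW)}$. This differs from $\av{w\nabla g\cdot J}$ by $N(\tilde g)$, where
\[
\tilde g(y)=\int\nabla g(x)\cdot\Gamma(x-y)\,(w(y)-w(x))\,dx .
\]
By \eqref{eq:kernel}, $\Lip\tilde g\le\Lip w\int(|\Gamma|+|z||\nabla\Gamma|)\,dz\le P/\sqrt B$. So (a) proves the first formula. The second is the case of linear $g$. The third follows by duality from (a) and $\|\nabla^2\Gamma\|_1\le P/r$.

For $\det a=1$, the substitution $\omega\mapsto a^{1/2}\omega/|a^{1/2}\omega|$ on the unit circle gives
\begin{equation}\label{eq:angle}
\int_{|\omega|=1}\frac{a\omega\otimes a\omega}{(\omega\cdot a\omega)^2}\,d\omega=\pi a,\qquad \int_{|\omega|=1}\frac{d\omega}{\omega\cdot a\omega}=2\pi .
\end{equation}
Since $|\widehat\vartheta(\omega)|\le C\min(R|\omega|,1,P/(r|\omega|))$, Plancherel's formula yields $\|a^{-1/2}\Gamma\|_2^2\le C\Sigma^2$. Also $|a^{-1/2}\Gamma|\le C$. This follows from \eqref{eq:kernel} for long and short bands, and from the change of variables $x=a^{1/2}x'$ for the term $q^\alpha$ in the last band.

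Now $J(x)=\sum_i(\Gamma(x-X_i)-\Gamma(x-Y_i))$ is a sum of independent centred terms. By Bernstein's inequality, the integrand in the last claim of (b) has expectation at most $\eps$ at every $x$. This handles $\Omega^+$. Outside $\Omega^+$ the integrand is at most $P|J|^2$, and $\mathbf E\int_{\R^2\setminus\Omega^+}|J|^2\le2n\int_{|z|\ge L/B}|\Gamma|^2\le\eps n$.

(c) Everywhere $\mathbf E|J|^2\le P$. Suppose $x\in\Omega_n$ has distance at least $L/B$ from the boundary, which excludes area $O(n/B)$ of $\Omega^+$. As $\vartheta$ is radial, \eqref{eq:angle} gives
\[
\mathbf E\,J\otimes J(x)=2\int\Gamma\otimes\Gamma+O(\eps)=\frac a{2\pi}\int_0^\infty\widehat\vartheta(\varrho)^2\frac{d\varrho}\varrho+O(\eps).
\]
The last integral is $\Sigma^2+O(1)=\pi h\tau_{k+1}(1+O(h))$. By the fourth-moment formula for independent sums, entries of $J\otimes J$ at $x$ and $x'$ have covariance at most
\[
C\big((|\Gamma|*|\Gamma|)(x-x')+n^{-1}\|\Gamma\|_1^2\big)^2+C\|\Gamma\|_4^4 .
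\]
Here $\||\Gamma|*|\Gamma|\|_2^2\le\|\Gamma\|_1^2\|\Gamma\|_2^2\le PR^2$, and the other terms are at most $\eps$. So the average of $J\otimes J$ over a square of side $RB^{1/4}$ has variance at most $\eps$. An $R$-weight varies by at most $\eps$ on such a square. Sum over a grid of squares.

(d) For a square $Q$ of side $r_K/B$, the counts $\sX(Q)$, $\sY(Q)$ and $\sum_{i,j}\one_Q(X_i)\one_{\mathcal B}(X_i-Y_j)$ have variance at most $P|Q|$. Their means are $|Q\cap\Omega_n|$, $|Q\cap\Omega_n|$ and at most $|Q||\mathcal B|$. Sum over a grid as before. The last two claims follow from Chernoff's bound.
\end{proof}

From now on we fix samples satisfying Lemma~\ref{lem:sample}, for a family containing the sets used below. It suffices to prove the limits along every sequence of such samples.

\subsection{The gradient martingale}
Let $f=(1-\delta_*)f^\circ$. We introduce auxiliary randomness, with expectation $\E$. Let $Z_0$ be uniform on the $2r_0$-neighbourhood of $\Omega_n$, and let the steps $Z_{k+1}-Z_k$ be independent with densities $\eta_{r_k}$, for $0\le k\le K$. Put $Z=Z_{K+1}$, let $\F_k$ be generated by $Z_0,\dots,Z_k$, and define
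\[
\xi_k=\E[\nabla f(Z)\,|\,\F_k]=\nabla(f*p_k)(Z_k),\qquad \Delta_k=\xi_{k+1}-\xi_k .
\]
Then $\delta(\xi_k)\ge\delta_*$. Write $f_k=f*p_k$ for $k\ge1$. By convention $f_0=0$, $\xi_{-1}=0$, and $\F_{-1}$ is trivial. The sequence $v(\xi_k)$, $k\ge-1$, is a supermartingale, because $v$ is concave and maximal at $0$.

For an $\F_k$-measurable $A$ with values in $[0,1]$, define $w_A$ by $\E[A\,g(Z)]=\av{w_Ag}$ for all $g$. Then $0\le w_A\le1$, $w_A$ is supported in $\Omega^+$, and $\Lip w_A\le C/r_k$. The function $w_1$ equals a constant $1-O(\eps)$ on $\Omega_n$. We also use the following consequence of the separation of scales:
\begin{equation}\label{eq:TV}
\text{given $\F_k$, the laws of $Z_{k+1},\dots,Z_{K+1}$ are within $\eps$ in total variation.}
\end{equation}

Let $J$ be the flux of $\vartheta_k$ with matrix $a=a_k(\hat\xi_k)$. Evaluate $H_k,\sigma_k,\beta$ and $\|\cdot\|$ at $\xi_k$, and put
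\[
\zeta_k=H_k^{-1}J(Z_{k+1})\,\one\{|a^{-1/2}J(Z_{k+1})|\le S\Sigma\}.
\]
Then $\|\zeta_k\|\le2S\sqrt h$. Apply Lemma~\ref{lem:sample}(b),(c) to $w_A$, where $A$ is the indicator of an arbitrary $\F_k$-event contained in $\{\hat\xi_k=\alpha\}$. Using \eqref{eq:TV} and summing over $\alpha$, we obtain, up to errors of $L^1$-norm $\eps$,
\begin{equation}\label{eq:moments}
\E[\zeta_k\,|\,\F_k]=0,\qquad \E[\zeta_k\otimes\zeta_k\,|\,\F_k]=\tfrac12h\,(1+O(h))\,\sigma_kH_k^{-1}.
\end{equation}
The factor $1+O(h)$ is meant in the sense of quadratic forms.

For a small constant $c_1$ define the \emph{deficit}
\[
D_k=\begin{cases}\|\Delta_k-\zeta_k\|^2&\text{if }\|\Delta_k\|\le c_1,\\ \beta(\Delta_k)+\|\zeta_k\|^2&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{eq:fenchel}
\sigma_k^{-1}\,\zeta_k\cdot H_k\Delta_k-\beta(\Delta_k)\le\tfrac12\|\zeta_k\|^2+ChS^{-7}-\tfrac14D_k .
\end{equation}
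In the first case, complete the square in \eqref{eq:taylor} and use $\|\Delta_k\|^3\le4\|\zeta_k\|^3+4\|\Delta_k-\zeta_k\|^3$ and $S^3h^{3/2}=hS^{-7}$. In the second, convexity gives $\beta(\Delta_k)\ge c_1\|\Delta_k\|/4$, so the left side is at most $-\frac12\beta(\Delta_k)$.

The next lemma controls $f$ at the sample points. It rests on the classical fact that a $1$-Lipschitz function is nearly affine around a segment along which it has slope close to one. For $\alpha\in\mathcal A$, with direction $e$ and $\delta=\delta(\alpha)$, let
\[
\mathcal R(\alpha,\ell)=\{|z_\parallel|\le\ell,\ |z_\perp|\le\sqrt\delta\,\ell\},\qquad \osc(x)=\sup_{z\in\mathcal R(\alpha,\ell)}|f(x+z)-f(x)-e\cdot z| .
\]

\begin{Lema}\label{lem:osc}
Suppose $\mathcal R=\mathcal R(\alpha,\ell)$ belongs to the family in Lemma~\ref{lem:sample} and $|\mathcal R|\ge S^2$. If $A\in[0,1]$ is $\F_k$-measurable, $0\le k\le K$, and vanishes off $\{\hat\xi_k=\alpha\}$, then
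\[
\frac1n\int w_A\osc\,d(\sX+\sY)\le C\delta\ell\,\E A+\eps .
\]
\end{Lema}
\begin{proof}
Let $\omega(y)=8\ell-f(y+4\ell e)+f(y-4\ell e)\ge0$. For $x,x'\in y+2\mathcal R$, the Lipschitz bound gives
\begin{align*}
f(x)&\le f(y-4\ell e)+4\ell+e\cdot(x-y)+\delta\ell,\\
f(x')&\ge f(y+4\ell e)-4\ell+e\cdot(x'-y)-\delta\ell .
\end{align*}
So $\osc(x)\le2\delta\ell+\omega(y)$ for every $y\in x+\mathcal R$. Average over $y$ and use Lemma~\ref{lem:sample}(d). The integral is then at most $4\delta\ell\,\E A+4\av{w_A\omega}+\eps$. Since $\ell\le P$, translations by $O(\ell)$ change $w_A$ by at most $\eps$. Hence
\[
\av{w_A\omega}=8\ell\,\E[A(1-e\cdot\xi_k)]+O(\eps)\le16\delta\ell\,\E A+\eps .\qedhere
\]
\end{proof}

\begin{Lema}[Upper bound]\label{lem:upper}
Let $0\le k<K$ and let $A\in[0,1]$ be $\F_{k-1}$-measurable. With sums over $k\le j<K$,
\begin{multline*}
N(w_A(f-f_k))+\E\Big[A\Big(V_K(\xi_K)+\tfrac14\sum_j\sigma_jD_j\Big)\Big]\\
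\le\E\Big[A\Big(V_k(\xi_k)+ChS^{-7}\sum_j\sigma_j+\tau_K\,v(\xi_{k-1})\Big)\Big]+\eps .
\end{multline*}
\end{Lema}
\begin{proof}
Write
\[
f-f_k=(f*q_k^--f_k)+\sum_{j=k}^{K-1}f*\vartheta_j+\sum_{j=k+1}^{K-1}f*(q_j^--q_j^+)+(f-f*q_K^+).
\]

\emph{Long bands.} Split $A$ according to $\hat\xi_j$ and use Lemma~\ref{lem:sample}(b). Since $\E|J(Z)-J(Z_{j+1})|\le Cr_{j+1}\av{|\nabla J|}\le\eps$, we get
\[
N(w_A(f*\vartheta_j))=\E[A\,\xi_{j+1}\cdot J(Z_{j+1})]+O(\eps)=\E[A\,\zeta_j\cdot H_j\Delta_j]+O(\eps).
\]
The second step uses the tail bound and the first part of \eqref{eq:moments}. Now add $\E[AV_{j+1}(\xi_{j+1})]=\E[A(V_{j+1}(\xi_j)-\sigma_j\beta(\Delta_j))]$. By \eqref{eq:fenchel}, \eqref{eq:moments} and \eqref{eq:taylor}, the sum is at most
\[
\E\big[A\big(V_j(\xi_j)+ChS^{-7}\sigma_j-\tfrac14\sigma_jD_j\big)\big]+\eps .
\]
These inequalities telescope.

\emph{Short bands.} For a short band of index $j$, split $A$ according to $\hat\xi_{j-1}=\alpha$. Lemma~\ref{lem:sample}(b) and the last claim of Lemma~\ref{lem:v} bound its contribution by
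\[
\E[A(\nabla f(Z)-\hat\xi_{j-1})\cdot J(Z)]+\eps\le CS\Sigma\,\E[Av(\xi_{j-1})]+\eps\le CS^2\,\E[Av(\xi_{k-1})]+\eps .
\]
This covers the first term of the decomposition if $k\ge1$. For $k=0$, use Lemma~\ref{lem:sample}(a).

\emph{Last term.} On $\{\hat\xi_{K-1}=\alpha\}$ write it as $f*(q^\alpha-q_K^+)+(f-f*q^\alpha)$. The first part is treated like a short band, with $\Sigma\le C\sqrt{\tau_K}$. The density $q^\alpha$ is even and supported in $\mathcal R(\alpha,\ell)$ with $\ell=CS\delta^{-1/4}$. So the second part is bounded by $\osc$ in absolute value, and Lemma~\ref{lem:osc} applies with $\delta\ell\le CSv(\alpha)$.

The terms other than the long bands therefore total at most $C(KS^2+S\sqrt{\tau_K})\E[Av(\xi_{k-1})]+\eps$. The prefactor is at most $\tau_K$.
\end{proof}

\subsection{Construction of competitors}

\begin{Lema}[Lower bound]\label{lem:lower}
Let $0\le k<K$, and let $g$ be smooth with $\delta(\nabla g)\ge\delta_*/3$ and $|\nabla^2g|\le C/r_k$. There is a smooth $g'$ with $\delta(\nabla g')\ge\delta_*/3$, $|\nabla^2g'|\le1/r_{k+1}$ and $|g'-g|\le Cr_k/B$ such that the following holds. For every $(r_k/B)$-weight $w$, the number $Y=\av{w\,(V_{k+1}(\nabla g')-V_{k+1}(\nabla g))}$ satisfies $Y\le\eps$ and
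\[
N(w(g'-g))+Y\ge(1-CS^{-7})\av{w\,(V_k-V_{k+1})(\nabla g)\,\one\{\delta(\nabla g)\ge2\delta_*\}}-\eps .
\]
\end{Lema}
\begin{proof}
We use Lipschitz truncation \cite{AF} in the following form. For smooth $\psi$ on $\R^2$ and $u>0$, there is $\tilde\psi$ with $|\nabla\tilde\psi|\le Cu$ and
\[
|\{\nabla\tilde\psi\ne\nabla\psi\}|\le\frac Cu\int_{\{|\nabla\psi|>u\}}|\nabla\psi| .
\]
(Extend $\psi$ from the set where the maximal function of $|\nabla\psi|$ is at most $2u$.) By a linear change of variables, the same constant works for any Euclidean norm on gradients.

Fix $\alpha\in\mathcal A$ with $\delta(\alpha)\ge\delta_*$, and evaluate $H_k,a_k,\sigma_k,\|\cdot\|$ at $\alpha$. If $J$ is the flux of $\vartheta_k$, then $H_k^{-1}J$ is a gradient $\nabla\psi$. Truncate it in the norm $\|\cdot\|$ at level $u=2S\sqrt h$. Lemma~\ref{lem:sample}(b) gives $\av{|\nabla\tilde\psi-H_k^{-1}J|^2}\le\eps$. The function $\phi_\alpha=\vartheta_k*\tilde\psi$ satisfies
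\[
|\phi_\alpha|\le Cr_k/B,\qquad \|\nabla\phi_\alpha\|\le CS\sqrt h,\qquad |\nabla^2\phi_\alpha|\le C/(Br_{k+1}).
\]
Apply Lemma~\ref{lem:sample}(b),(c) to $\vartheta_k$, and (c) to $\vartheta_k*\vartheta_k$. For every $(r_k/B)$-weight $w'$ this gives
\begin{equation}\label{eq:gain}
N(w'\phi_\alpha)=h\sigma_k(1+O(h))\av{w'}+O(\eps),\qquad \av{w'\|\nabla\phi_\alpha\|^2}=h(1+O(h))\av{w'}+O(\eps).
\end{equation}

Let $\omega_\alpha=\eta_{r_k/\sqrt B}*\one\{\widehat{\nabla g}=\alpha\}$ and $g'=g+\sum_\alpha\omega_\alpha\phi_\alpha$, summing over the $\alpha$ just considered. On the support of $\omega_\alpha$, the gradient $\nabla g$ is within two lattice spacings of $\alpha$. We have $\sum\omega_\alpha\le1$, with equality where $\delta(\nabla g)\ge2\delta_*$. Also
\[
\nabla g'=\nabla g+\sum_\alpha\omega_\alpha\nabla\phi_\alpha+O(\eps),
\]
and $g'=g$ off the supports of the $\omega_\alpha$. The three pointwise bounds on $g'$ follow.

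By concavity,
\[
V_{k+1}(\nabla g')-V_{k+1}(\nabla g)\ge\sum_\alpha\omega_\alpha\big(V_{k+1}(\nabla g+\nabla\phi_\alpha)-V_{k+1}(\nabla g)\big)-\eps .
\]
Expand by \eqref{eq:taylor} and integrate against $w$. The linear terms contribute $O(\eps)$ after integration by parts, because $w\omega_\alpha\nabla V_{k+1}(\nabla g)$ has Lipschitz constant at most $P\sqrt B/r_k$. By \eqref{eq:gain} with $w'=w\omega_\alpha$,
\[
N(w(g'-g))+Y\ge\sum_\alpha\av{w\omega_\alpha}\sigma_k(\alpha)\big(h-\tfrac12h-ChS^{-7}\big)-\eps .
\]
The second line of \eqref{eq:taylor} gives the stated inequality. Finally, concavity bounds $Y$ above by its linear term, which is $O(\eps)$.
\end{proof}

Starting from $g_k=f_k$ and iterating, we obtain $g_{k+1},\dots,g_K$. If $k\ge1$, then $|g_K-f|\le Cr_k$.

\subsection{Proof of main results: bounded $\kappa_n$}
Here $\Lambda\to\infty$ and $\Lambda/L\to0$. Let
\[
\mathsf m_i=\Lambda^{-2}\sum_j\delta_{(X_i-Y_j)/\Lambda},\qquad \mathsf z_i(\xi)=\int e^{-|z|+\xi\cdot z}\,d\mathsf m_i,\qquad \gamma_i^\xi=\frac{e^{-|z|+\xi\cdot z}\,\mathsf m_i}{\mathsf z_i(\xi)} .
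\]

\begin{Lema}\label{lem:LLN}
Fix $\delta_*>0$, let $\mathcal W_1$ be the $1$-Wasserstein distance, and put
\[
d_i=\sup_{\delta(\xi)\ge\delta_*/4}\Big(\big|\log\big(\mathsf z_i(\xi)/(2\pi)\big)+\Phi(\xi)\big|+\mathcal W_1(\gamma_i^\xi,\gamma_\xi)\Big).
\]
Then $\overline{d_i}\to0$ in probability. So does $n^{-1}\sum_Q\big|\sX(Q)-|Q|\big|$, where $Q$ runs over the squares meeting $\Omega^+$ in a grid of side $\sqrt\Lambda$.
\end{Lema}
\begin{proof}
Given $X_1$, the intensity of $\mathsf m_1$ is Lebesgue measure on $(X_1-\Omega_n)/\Lambda$. This set contains any fixed disc with probability tending to one. The variance of $\int F\,d\mathsf m_1$ is at most $\Lambda^{-2}\int F^2$. The integrands defining $d_1$ are equicontinuous and have a common exponential envelope, so $d_1\to0$ in probability.

For uniform integrability, Jensen's inequality bounds $d_1$ by
\[
C\Big(1+\Big|\log\int e^{-\delta_*|z|/8}\,d\mathsf m_1\Big|+\Big|\log\int e^{-2|z|}\,d\mathsf m_1\Big|\Big).
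\]
Both integrals have bounded mean. As $\Omega$ is Lipschitz, they exceed $c$ except with probability $e^{-c\Lambda^2}$. They always exceed $\Lambda^{-2}\exp(-2\min_j|X_1-Y_j|/\Lambda)$, and this minimum has bounded moments. So $d_1$ is bounded in $L^2$ and $\mathbf Ed_1\to0$. The last claim follows from $\operatorname{Var}\sX(Q)\le|Q|$.
\end{proof}

We add these two limits to the conditions on the fixed samples. Let $\pi_i$ be the law of $(X_i-y)/\Lambda$ under $\pi_n(\cdot\,|\,X_i)$. Put
\[
F_x(z)=\frac{f^\circ(x)-f^\circ(x-\Lambda z)}\Lambda,\qquad \Theta(x,\xi)=\int(\xi\cdot z-F_x(z))\,\gamma_\xi(dz).
\]
For $\delta(\xi)\ge\delta_*$, the function $\Theta(\cdot,\xi)$ is bounded and $(2/\Lambda)$-Lipschitz. Since $F_x$ is $1$-Lipschitz, \eqref{eq:gibbs} gives
\begin{equation}\label{eq:KL}
\KL(\gamma_i^\xi\,|\,\pi_i)-\log\frac{\sZ_{f^\circ}(X_i)}{2\pi\Lambda^2}=\Phi(\xi)+\Theta(X_i,\xi)+O(d_i).
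\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(i) for $\kappa=0$, and of the population limit]
Average \eqref{eq:KL} with $\xi=0$. By Lemma~\ref{lem:LLN}, $\overline{\Theta(X_i,0)}=n^{-1}\int_{\Omega_n}\Theta(x,0)\,dx+o(1)$. The pairs $(x,x-\Lambda z)$ with both ends in $\Omega_n$ cancel by antisymmetry, and the others contribute $O(\Lambda/L)$. Hence
\[
\overline{\KL(\gamma_i^0\,|\,\pi_i)}+\mathcal D(f^\circ)/\Lambda=N(f^\circ)/\Lambda+o(1)=o(1),
\]
by Lemma~\ref{lem:sample}(a). Since $\mathcal D(f^\circ)\ge\mathcal D(0)=o(\Lambda)$, both terms on the left tend to zero. By Pinsker's inequality and Lemma~\ref{lem:LLN}, $\overline{\pi_i}\to\gamma_0$ weakly, as required. Uniformity in $t$ follows from continuity of the limit, here and in all cases below.

The same argument applies to the population problem. Averages over $i$ become averages over $x\in\Omega_n$, $\mathsf m_i$ becomes Lebesgue measure on $(x-\Omega_n)/\Lambda$, and $N=0$.
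\end{proof}

In the remaining cases we couple the chain with a pair $(x,y)$ drawn from the plan. Define a measure $\Q$ by
\begin{equation}\label{eq:Q}
\Q[A\,F(x,y)]=n\,\E\Big[A\int p_K(x-Z_K)F(x,y)\,d\pi_n\Big]=\int w_A(x)F(x,y)\,d\pi_n
\end{equation}
for $\F_K$-measurable $A$. Its $(x,y)$-marginal is a constant multiple $1-O(\eps)$ of $\pi_n$. By Lemma~\ref{lem:sample}(d), its marginal on $(Z_0,\dots,Z_K)$ is within $\eps$ of the law of the chain in total variation. Given the chain and $x$, the point $y$ has law $\pi_n(\cdot\,|\,x)$.

\begin{proof}[Proof of Theorem~\ref{th:main}(i) for $\kappa>0$]
We work in (Ent), and $C_0$ denotes constants independent of $\delta_*$. Note that $\tau_0/\Lambda^2\to\kappa$ and that $V_K=\Lambda\Phi+o(\Lambda)$ uniformly.

\emph{Step 1: lower bound for the value.} Let $g=g_K$ be constructed from $g_0=0$. Sum Lemma~\ref{lem:lower} with $w=w_1$. On $\{\delta<2\delta_*\}$ we have $\partial_tU\le\delta_*$, so
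\[
N(g)+\Lambda\av{w_1\Phi(\nabla g)}\ge\Lambda\big(U(\kappa,0)-C_0\delta_*-o(1)\big).
\]
On a disc of radius $\Lambda(\log n)^2$, the function $g$ is affine up to $O(\eps)$. More distant points contribute at most $1/n$ to $\sZ_g$, since $\Lip g\le1-\delta_*/3$. Thus $\sZ_g(X_i)\le(1+\eps)\Lambda^2\mathsf z_i(\nabla g(X_i))+1/n$, and Lemma~\ref{lem:LLN} gives
\begin{equation}\label{eq:Dlow}
\mathcal D(f^\circ)/\Lambda\ge\mathcal D(g)/\Lambda\ge U(\kappa,0)-C_0\delta_*-o(1).
\end{equation}

\emph{Step 2: upper bound.} Integrate \eqref{eq:KL} against $\Q$, with $X_i=x$ and $\xi=\xi_K$. By the grid estimate of Lemma~\ref{lem:LLN}, $\Q[\Theta(x,\xi_K)]=\E\,\Theta(Z,\xi_K)+o(1)$. Moreover,
\[
\E[F_Z(z)\,|\,\F_K]=\frac{\xi_K\cdot z}{1-\delta_*}+O(\Lambda|z|^2/r_K),\qquad \int\xi\cdot z\,d\gamma_\xi\ge0 .
\]
Hence $\E\,\Theta(Z,\xi_K)\le o(1)$. Also $N(f^\circ)\le N(f)+C_0\delta_*\Lambda$. The bound $-\nabla^2V\ge3\Lambda I$ holds on all of $\D$, so $\sigma_kD_k\ge\Lambda|\Delta_k-\zeta_k|^2$ in both cases of the definition of $D_k$. Lemma~\ref{lem:upper} with $k=0$ now yields
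\begin{equation}\label{eq:Dup}
\frac{\mathcal D(f^\circ)}\Lambda+\Q\big[\KL(\gamma_i^{\xi_K}\,|\,\pi_i)\big]+\frac14\,\E\sum_k|\Delta_k-\zeta_k|^2\le\E\,U(\kappa,\xi_0)+C_0\delta_*+o(1).
\end{equation}

\emph{Step 3: identification.} Both bounds hold for each fixed $\delta_*$. By a diagonal argument, they and the preceding estimates remain valid when $\delta_*\to0$ slowly enough. Since $U(\kappa,\xi)\le U(\kappa,0)-\frac32|\xi|^2$, comparison of \eqref{eq:Dlow} and \eqref{eq:Dup} gives
\[
\frac{\mathcal D(f^\circ)}\Lambda\to U(\kappa,0),\qquad \E|\xi_0|^2+\E\sum_k|\Delta_k-\zeta_k|^2+\Q\big[\KL(\gamma_i^{\xi_K}\,|\,\pi_i)\big]\to0 .
\]
Give $\xi_k$ the time $s_k=(\tau_0-\tau_k)/\Lambda^2$. This bounded martingale has largest jump tending to zero in $L^2$. By Cauchy--Schwarz and \eqref{eq:moments}, its predictable covariation is
\[
\sum_{j<k}(s_{j+1}-s_j)\,\mathsf A(\tau_{j+1}/\Lambda^2,\xi_j)+o(1)
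\]
in probability, uniformly in $k$. By Lemma~\ref{lem:U}, $\mathsf A$ is bounded and extends continuously by zero to $\partial\D$. So the martingales are tight, and every limit is a continuous martingale started at $0$ with covariation $\int\mathsf A(\kappa-s,\Xi_s)\,ds$ \cite[Section 7.4]{EK}. Since $\mathsf A$ is smooth and positive definite in $\D$, and \eqref{eq:SDE} stays in $\D$, the limit is the solution of \eqref{eq:SDE}.

Thus $\xi_K\to\Xi_\kappa$ in law. By Pinsker's inequality and Lemma~\ref{lem:LLN}, $\overline{\pi_i}\to\E\,\gamma_{\Xi_\kappa}$ weakly.
\end{proof}

\subsection{Proof of main results: unbounded $\kappa_n$}
We now work in (Sim), with $\kappa_n\to\infty$. Put
\[
\Lambda_*=\max(\Lambda,(\log n)^{-2}),\qquad b=\log(\tau_0/\Lambda_*^2)=\min(\log\kappa_n,5S)+O(1).
\]
Let $\sV_k=V_k(\xi_k)$ and $\sV_{-1}=\sqrt{\tau_0}\,v(0)$; this is a supermartingale. We follow it until it is comparable with the regularization:
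\[
T=K_1\wedge\min\{k\ge0:\sV_k\le\Lambda_*b^2\}.
\]
Probabilities, and the symbols $o_p$ and $O_p$, now refer to the chain or to $\Q$. ``Typically'' means with probability tending to one.

\begin{Lema}\label{lem:slack}
We have $\int|x-y|\,d\pi_n\le C\sqrt{\log n}$ and $\int s_f\,d\pi_n\le C\Lambda_*b$.
\end{Lema}
\begin{proof}
Put $\bar s=\int s_{f^\circ}\,d\pi_n$ and $\varrho=\sqrt{\log n}$. Then $\int|x-y|\,d\pi_n=N(f^\circ)+\bar s\le C\varrho+\bar s$. If $\Lambda=0$, then $\bar s=0$. Otherwise \eqref{eq:gibbs} gives
\[
\bar s/\Lambda=-\int\log\pi_n(y|x)\,d\pi_n-\overline{\log\sZ_{f^\circ}(X_i)} .
\]
Compare $\pi_n(\cdot\,|\,X_i)$ with the law proportional to $e^{-|X_i-Y_j|/\varrho}$. Nonnegativity of relative entropy, Jensen's inequality and Lemma~\ref{lem:sample}(a) bound the first term by $\bar s/\varrho+S+C$. Since $\Lambda/\varrho\to0$,
\[
\bar s\le2\Lambda\Big(C+S-\overline{\log\sZ_{f^\circ}(X_i)}\Big).
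\]
If $\Lambda\le S$, use $\sZ_{f^\circ}\ge1$ and $S\le2b$. If $\Lambda>S$, Lemma~\ref{lem:sample}(d) for the disc of radius $\Lambda$ gives $\sZ_{f^\circ}(X_i)\ge c\Lambda^2$ for all but $\eps n$ indices. In both cases $\bar s\le C\Lambda b=o(\varrho)$. Finally, $|s_f-s_{f^\circ}|\le\delta_*|x-y|$.
\end{proof}

\begin{Lema}\label{lem:deficit}
We have $\xi_0\to0$ in probability. There are $\F_j$-measurable indicators $\iota_j$ such that $\E\sum_j\iota_jD_j\to0$ and, typically, $\iota_j=1$ for all $j\le T$.
\end{Lema}
\begin{proof}
\emph{Step 1: a local comparison.} Let $0\le k\le K_1+1$ and let $A\in[0,1]$ be $\F_{k-1}$-measurable. We have $\sigma_j=e^{-h/2}\sV_j$, $Kh\le S$ and $\tau_K\le S^{-6}\sqrt{\tau_{K_1}}$. So Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:upS}
N(w_A(f-f_k))+\tfrac15\E\Big[A\sum_{j\ge k}\sV_jD_j\Big]\le\E[A\sV_k]+CS^{-6}\E[A\sV_{k-1}]+\eps .
\end{equation}

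Construct $g_j$ from $g_k=f_k$ and put $I_j=\av{w_AV_j(\nabla g_j)}$. Lemma~\ref{lem:lower} gives $I_{j+1}\le e^{-h/2}I_j+\eps$ and
\[
N(w_A(g_{j+1}-g_j))\ge I_j-I_{j+1}-ChS^{-7}I_j-Ch\sqrt{\tau_0}\,\delta_*^{3/4}-\eps .
\]
Summing over $j$,
\begin{equation}\label{eq:lowS}
N(w_A(g_K-f_k))\ge(1-CS^{-6})I_k-(\log n)^{-6}.
\end{equation}
For $k\ge1$, \eqref{eq:TV} gives $I_k=\E[A\sV_k]+O(\eps)$. For $k=0$ we have $I_0=A\sV_{-1}$.

If $k\ge1$ and $|g-f|\le Cr_k$, then
\begin{equation}\label{eq:local}
N(w_A(g-f))=\Q[A(s_f-s_g)]+O(\eps).
\end{equation}
Indeed, writing $N$ as an integral against $\pi_n$ shows that the error is at most $\Lip(w_A)\,\|g-f\|_\infty\int|x-y|\,d\pi_n$. For $k=0$ the identity holds for every $g$, since $w_A$ is constant on $\Omega_n$. Take $g=g_K$, for which $s_g\ge0$, and combine \eqref{eq:upS}--\eqref{eq:local}:
\begin{equation}\label{eq:defS}
\tfrac15\E\Big[A\sum_{j\ge k}\sV_jD_j\Big]\le CS^{-6}\E[A\sV_{k-1}]+\Q[As_f]+2(\log n)^{-6}.
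\end{equation}
For $k=0$ and $A=1$, the nonnegative term $\sV_{-1}-\E\sV_0$ may be added on the left. The right side is $o(\sqrt{\tau_0})$ by Lemma~\ref{lem:slack}. So $\E\,v(\xi_0)\to v(0)$, and $\xi_0\to0$ in probability.

\emph{Step 2: normalization by the local energy.} For $k\ge-1$ let
\[
u_k=1\big/\max\big(\Lambda_*b^2,\ \min_{-1\le j\le k}\sV_j\big),
\]
and let $u_{-2}=0$. This sequence is adapted and nondecreasing. Apply \eqref{eq:defS} with $A=\Lambda_*(u_{k-1}-u_{k-2})$, divide by $\Lambda_*$, and sum over $0\le k\le K_1$.

If $k\ge0$ and $u_k>u_{k-1}$, then $\sV_k\le1/u_k$. Hence $(u_k-u_{k-1})\sV_k\le\log(u_k/u_{k-1})$, and these terms sum to at most $Cb$. The terms containing $s_f$ sum to at most $C/b$, by Lemma~\ref{lem:slack}. Therefore
\begin{equation}\label{eq:sumD}
\E\sum_{j\le K_1}u_{j-1}\sV_jD_j\le CS^{-6}b+C/b+CK(\log n)^{-4}\longrightarrow0 .
\end{equation}
Let $\iota_j=\one\{j\le T,\ u_{j-1}\sV_j\ge\frac12\}$. Then $\E\sum\iota_jD_j\to0$.

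Typically $\iota_0=1$ and $\sum\iota_jD_j$ is below any prescribed constant. On this event, suppose $\iota_{j-1}=1$ and $j\le T$. Then $D_{j-1}$ is small, and so is $\|\Delta_{j-1}\|$. Hence $\sV_j\ge\sV_{j-1}/2\ge1/(2u_{j-1})$, that is, $\iota_j=1$. Induction completes the proof.
\end{proof}

In particular, $\max_{j\le T}\|\Delta_j\|\to0$ in probability, and typically $\sV_T\ge\Lambda_*b^2/2$.

\begin{Lema}\label{lem:CLT}
Let $t_n=\min(\frac27b,S)$ and $\ell_T=\sV_T/\delta(\xi_T)$. There is a random variable $M$ such that $M/\sqrt{3t_n/2}$ is asymptotically standard normal and
\begin{align}
Th&=\min\big(S,\ \tfrac27b+\tfrac47M\big)+o_p(\sqrt b),\label{eq:T}\\
\log\ell_T&=\tfrac12S-\tfrac1{12}Th-\tfrac13M+o_p(\sqrt b).\label{eq:ell}
\end{align}
\end{Lema}
\begin{proof}
All estimates are uniform over $k\le T$ with $kh\le b$, and sums run over $j<k$. Put $\mathsf l_j=\nabla\log v(\xi_j)$, so that $|\mathsf l_j\cdot z|\le\sqrt{\chi(\xi_j)}\,\|z\|\le C\|z\|$. By \eqref{eq:taylor}, typically
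\[
\log\frac{v(\xi_{j+1})}{v(\xi_j)}=\mathsf l_j\cdot\Delta_j-\tfrac12\|\Delta_j\|^2-\tfrac12(\mathsf l_j\cdot\Delta_j)^2+O(\|\Delta_j\|^3).
\]
By \eqref{eq:moments}, the bound $\|\zeta_j\|\le2S\sqrt h$ and Doob's inequality,
\[
\sum\|\zeta_j\|^2=kh+o_p(1),\qquad \sum(\mathsf l_j\cdot\zeta_j)^2=\tfrac12h\sum\chi(\xi_j)+o_p(1),\qquad \sum\|\zeta_j\|^3=o(1).
\]
By Lemma~\ref{lem:deficit} and Cauchy--Schwarz, replacing $\zeta_j$ by $\Delta_j$ changes these three sums by $o_p(\sqrt b)$.

For the linear term let $M_k=\sum\mathsf l_j\cdot(\zeta_j-\E[\zeta_j|\F_j])$. Split $\iota_j\mathsf l_j\cdot(\Delta_j-\zeta_j)$ according to whether $\|\Delta_j\|\le c_1$. The first part has square at most $C\iota_jD_j$, and the second has absolute value at most $C\iota_jD_j$. Centre both parts conditionally on $\F_j$, and apply Doob's inequality to the first and the triangle inequality to the second. This gives $\sum\mathsf l_j\cdot\Delta_j=M_k+o_p(1)$. Therefore
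\[
\log v(\xi_k)=M_k-\tfrac12kh-\tfrac14h\sum\chi(\xi_j)+o_p(\sqrt b).
\]

Since $\E M_k^2\le Ckh+\eps$, Doob's inequality on dyadic time intervals gives $\sup_k(M_k-kh/4)=O_p(1)$. As $\chi\ge0$, it follows that $\log v(\xi_k)\le-kh/4+o_p(\sqrt b)$. Since $v$ is bounded, Lemma~\ref{lem:v} then gives $h\sum|\chi(\xi_j)-3|\le Ch\sum v(\xi_j)=o_p(\sqrt b)$. Hence
\begin{equation}\label{eq:logv}
\log v(\xi_k)=M_k-\tfrac54kh+o_p(\sqrt b),\qquad \log\frac{\sV_k}{\Lambda_*}=\tfrac12b-\tfrac74kh+M_k+o_p(\sqrt b),
\end{equation}
and the predictable variation of $M_k$ is $\frac32kh+o_p(b)$.

Now $\sup_k|M_k|=O_p(\sqrt b)$, so \eqref{eq:logv} shows that typically $Th<b$. Put $M=M_T$. If $T<K_1$, then typically $\log(\sV_T/\Lambda_*)=O(\log b)$, and $Th\le S$. If $T=K_1$, then typically $\log(\sV_T/\Lambda_*)\ge0$, and $Th=S-O(S^{1/3})$ with $S\le2b$. In both cases \eqref{eq:logv} gives \eqref{eq:T}.

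In particular $Th/t_n\to1$ in probability. The increments of $M_k$ are uniformly $o(1)$, so the martingale central limit theorem \cite[Section 7.1]{EK} applies to $M$. Finally, $\ell_T\asymp\sqrt{\tau_T}\,v(\xi_T)^{-1/3}$, and \eqref{eq:logv} gives \eqref{eq:ell}.
\end{proof}

It remains to show that $\ell_T$ is the distance actually travelled.

\begin{Lema}\label{lem:length}
Under $\Q$, $\log|x-y|=\log\ell_T+o_p(\sqrt b)$.
\end{Lema}
\begin{proof}
Put $\alpha=\hat\xi_T$, $\delta=\delta(\alpha)$, $\sV=V_T(\alpha)$ and $\ell=\sV/\delta$. Then $\sV\sim\sV_T$ and $\ell\sim\ell_T$. All sets used below depend only on $(T,\alpha)$, so they form a family as in Lemma~\ref{lem:sample}.

\emph{Step 1: upper bound.} For $1\le k\le K_1+1$, \eqref{eq:local} with $g=f_k$ and \eqref{eq:upS} give
\[
\Q[As_{f_k}]\le\Q[As_f]+2\,\E[A\sV_{k-1}]+\eps .
\]
Take $A=\one\{T=k-1,\ \sV_T\ge\Lambda_*b^2/2\}\,\Lambda_*/\sV_T$ and sum over $k$. By Lemma~\ref{lem:slack} and Markov's inequality, $s_{f_{T+1}}(x,y)=O_p(\sV)$.

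Let $\xi'=\nabla f_{T+1}(Z_K)$. Typically $|x-y|\le\log n$, and always $|x-Z_K|\le r_K$. Since $|\nabla^2f_{T+1}|\le C/r_{K_1+1}$, typically
\[
s_{f_{T+1}}(x,y)=|x-y|-\xi'\cdot(x-y)+O(\eps).
\]
By \eqref{eq:TV}, the conditional laws of $\xi'$ and $\xi_{T+1}$ given $\F_T$ are within $\eps$ in total variation. So $\|\xi'-\alpha\|\to0$ in probability, and typically $2\xi'-\alpha\in\D$. In that case $|z|-\alpha\cdot z\le2(|z|-\xi'\cdot z)$ for every $z$. Thus, typically,
\begin{equation}\label{eq:cone}
|x-y|-\alpha\cdot(x-y)\le b\sV,\qquad\text{and hence}\qquad |x-y|\le b\ell .
\end{equation}

\emph{Step 2: short displacements have few possible endpoints.} For $\theta\in(0,1)$ let
\[
\mathcal B=\{z:\ |z|-\alpha\cdot z\le b\sV,\ |z|\le\theta\ell\}.
\]
On $\mathcal B$ we have $z_\perp^2\le2|z|(|z|-|z_\parallel|)\le2\theta\ell b\sV$. Since $\sV^2\delta^{-3/2}\asymp\tau_T$,
\begin{equation}\label{eq:area}
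|\mathcal B|\le C\theta^{3/2}\sqrt b\,\tau_T .
\end{equation}
By \eqref{eq:cone}, it suffices to show that typically $x-y\notin\mathcal B$, for a choice of $\theta$ with $\log\theta=o_p(\sqrt b)$.

On $\{T=K_1\}$ take $\theta=1/(b\tau_T)$. This is admissible, since $\log\tau_{K_1}=O(S^{1/3})$ and typically $S\le2b$ on this event. By Lemma~\ref{lem:sample}(d) and \eqref{eq:area},
\[
\Q[T=K_1,\ x-y\in\mathcal B]\le\Q[\one\{T=K_1\}\,\sY(x-\mathcal B)]\longrightarrow0 .
\]

\emph{Step 3: entropy spreads the mass.} It remains to treat $\{T<K_1\}$. If $\Lambda<\Lambda_*$, then $b=5S+O(1)$, and this event has vanishing probability by \eqref{eq:T}. So assume $\Lambda=\Lambda_*$, in which case $\sV\le2\Lambda b^2$.

Apply Lemma~\ref{lem:osc} to $\mathcal R(\alpha,\ell')$ with $\ell'=\ell/b^3$. Its area is of order $\tau_T/b^6$, which is much larger than $S^2$, and $\delta\ell'\le2\Lambda/b$. So typically $\osc(x)\le\Lambda$. For $z\in\mathcal R(\alpha,\ell')$ with $z_\parallel\ge\ell'/2$ we then have
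\[
s_{f^\circ}(x,x-z)\le|z|-z_\parallel+\osc(x)+\delta_*|z|\le\Lambda+C\delta\ell'\le2\Lambda .
\]
By Lemma~\ref{lem:sample}(d), typically at least $c\tau_T/b^6$ of the points $x-Y_j$ lie in this part of the rectangle. Hence, typically, $\sZ_{f^\circ}(x)\ge c\tau_T/b^6$.

This last event depends only on the chain and on $x$. On it, \eqref{eq:gibbs} bounds the conditional probability of $\{x-y\in\mathcal B\}$ by $Cb^6\,\sY(x-\mathcal B)/\tau_T$. By Lemma~\ref{lem:sample}(d) and \eqref{eq:area}, the $\Q$-mean of this bound is at most $C\theta^{3/2}b^{13/2}+\eps$. It tends to zero for $\theta=b^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii) and (iii)]
The $(x,y)$-marginal of $\Q$ is asymptotically $\pi_n$. By Lemma~\ref{lem:length}, it therefore suffices to find the limit law of $\log\ell_T$. Write $M=-\sqrt{3t_n/2}\,G_n$, where $G_n\to G$ in law.

In case (ii) we have $\Lambda_*=\Lambda$, $b=\log\kappa_n+o(1)$ and $(S-\frac27b)/\sqrt b\to\infty$. So $t_n=\frac27b$, and the second entry attains the minimum in \eqref{eq:T}. Since $\frac12S=\log\Lambda+\frac12b+O(1)$, \eqref{eq:ell} becomes
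\[
\log\frac{\ell_T}\Lambda=\tfrac{10}{21}b-\tfrac8{21}M+o_p(\sqrt b)=\tfrac{10}{21}b+\sqrt{\tfrac{64}{1029}\,b}\,\big(G_n+o_p(1)\big).
\]

In case (iii) we have $t_n\sim S$ and $(b-\frac72S)/\sqrt{6S}\to\rho$. Now \eqref{eq:T} reads $Th=S-\frac47\sqrt{3S/2}\,(G_n-\rho)_++o_p(\sqrt S)$, and \eqref{eq:ell} becomes
\[
\log\ell_T=\tfrac5{12}S+\sqrt{S/6}\,\Big(G_n+\tfrac17(G_n-\rho)_++o_p(1)\Big).
\]
Undoing the dilation by $\sqrt n$ gives both statements.
\end{proof}

\end{document}
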